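# NON-LINEAR CONTROL VARIATES IN REGENERATIVE SIMULATION: WHEN THE VARIANCE OF THE WHOLE SPAN IS ATTAINABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a compact Lipschitz family of control variates for a 1-dependent regenerative process whose absolute cycle sums have finite second moments. If this moment condition is strengthened by any prescribed unbounded factor, then a ridge regression on the batch means of one run satisfies a strong law and a central limit theorem whose variance is the infimum over the linear span of the family. Regeneration times are not used. Under second moments alone we attain the best variance among combinations of any fixed total weight, and we prove that, for an infinite parameter set, no estimator attains the variance of the span for every process. For independent cycles, that variance is the information bound.

## 1 INTRODUCTION

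This paper asks how much variance reduction a parameterized family of control variates can deliver in a steady-state simulation. We begin with the result that we improve.

Let $\alpha$ be the steady-state mean of a cost $f(X_k)$, and suppose that $h(X_k;\theta)$ has steady-state mean 0 for each $\theta\in\Theta$. The time average of $f+h(\cdot;\theta)$ then estimates $\alpha$, with some variance constant $\sigma^2(\theta)$. Kim and Henderson (2007) choose $\theta$ by minimizing a regenerative estimate of $\sigma^2(\cdot)$ on an independent pilot run. Their main result (their Theorem 6) assumes that the pilot estimates converge to some $\theta^*$. It gives a strong law and a central limit theorem (CLT) with variance $\sigma^2(\theta^*)$. The optimization is generally nonconvex, so $\theta^*$ may be only a critical point. They leave open the use of batch means in place of regeneration times.

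Even a global minimizer may waste most of the family, because every linear combination of controls is again a control. Let $\sigma_R^2$ be the best variance among combinations of total absolute weight at most $R$, and let $\sigma_\infty^2$ be the infimum over all combinations. For $R\ge1$ we have $\sigma_\infty^2\le\sigma_R^2\le\min_\theta\sigma^2(\theta)$. Under the Lipschitz and second-moment assumptions of Section 2, we prove the following.

1. For each finite $R$, a convex program based on the batch means of a single run attains $\sigma_R^2$ (Theorem 5). For $R>1$ this is strictly below $\min_\theta\sigma^2(\theta)$, unless that minimum already equals $\sigma_\infty^2$.
2. Let $W$ be the absolute size of a cycle. If $EW^2\psi(W)<\infty$ for a specified nondecreasing unbounded $\psi$, then a ridge regression on the same batch means attains $\sigma_\infty^2$ (Theorem 6).
3. For independent cycles, no regular estimator based on the costs, controls and regeneration times improves on $\sigma_\infty^2$ (Theorem 7).
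4. For infinite $\Theta$, no estimator attains $\sigma_\infty^2$ for all processes with only two moments (Theorem 8). The moment condition in item 2 is therefore exact.

Our two estimators need no pilot run, regeneration times, derivatives or convergence of fitted parameters. The number of controls may tend to infinity at any rate, and their covariance may be singular. Throughout, variance is measured per simulated step.

Several lines of work are related. Yang and Nelson (1992) combine batch means with finitely many linear controls. For geometrically ergodic chains, Belomestny et al. (2020) minimize a spectral variance estimator over a class of controls and bound the excess variance over the best member of the class. For independent samples, Oates, Girolami, and Chopin (2017) fit controls by regularized regression in a Hilbert space. Also for independent samples, Portier and Segers (2019) prove a CLT with a growing number of controls under a leverage condition; their normalization is finer than ours when the limiting variance is 0.

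The closest positive results come from econometrics, where the span of the moment restrictions is known to determine the efficiency bound (Chamberlain 1987). Carrasco and Florens (2000) and Carrasco et al. (2007) handle a continuum of restrictions by regularizing an estimated covariance operator, the latter for time series under mixing-rate conditions. Our ridge estimator uses their idea. Chang, Chen, and Chen (2015) treat a growing number of restrictions by blocking. They assume more than four moments, a mixing rate, and conditions on the number of restrictions and on the smallest eigenvalue of their covariance. Lower bounds for dependent data appear in Müller, Schick, and Wefelmeyer (2001) and in the recent preprint arXiv:2612.30007. Ritov and Bickel (1990) showed, in other models, that an information bound can be unattainable. What we add is attainment for regenerative processes under cycle moment conditions alone, together with the exact moment threshold.

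Section 2 defines the variance function on the span, and Section 3 develops a uniform convergence theory for batch means. Section 4 presents the estimators and Section 5 the lower bounds. Section 6 treats an autoregressive example, and Section 7 concludes.

## 2 THE VARIANCE FUNCTION ON THE SPAN

Let $X=(X_k:k\ge0)$ take values in $S$ and have regeneration times $0=T(0)<T(1)<\cdots$. Cycle $i$ consists of its length $\tau_i=T(i)-T(i-1)$ and the states $X_{T(i-1)},\dots,X_{T(i)-1}$. We assume that the cycles form a stationary 1-dependent sequence. Thus cycles $i,i+1,\dots$ are independent of $\mathcal F_{i-2}$, where $\mathcal F_r$ is generated by the first $r$ cycles.

Write $[v]_i$ for the sum of $v(X_k)$ over cycle $i$, and set
$$W_i=\Big[1+|f|+\sup_{\theta\in\Theta}|h(\cdot;\theta)|\Big]_i,\qquad H_i(\theta)=[h(\cdot;\theta)]_i,\qquad \alpha=\frac{E[f]_1}{E\tau_1}.$$

**Assumption B1** The set $\Theta\subset\mathbb R^p$ is compact, $|h(x;\theta)-h(x;\theta')|\le c(x)|\theta-\theta'|$ for a measurable function $c$, and $EH_1(\theta)=0$ for all $\theta\in\Theta$.

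**Assumption B2** With $C_i=[c]_i$, we have $E(W_1^2+C_1^2)<\infty$.

The next assumption involves a nondecreasing function $\psi:[1,\infty)\to(0,\infty)$, and is imposed only where stated.

**Assumption B3($\psi$)** $EW_1^2\psi(W_1)<\infty$.

**Remark 1.** *Assumptions A1–A3 of Kim and Henderson (2007) imply B1–B2, except that they require a second moment of $[f]_1$ rather than $[|f|]_1$. This makes no difference if $f$ is bounded below. If regeneration times are observed, as they are in that paper, it makes no difference for any $f$: charge the whole cost $[f]_i$ to the last step of cycle $i$. This changes neither $\alpha$ nor any variance constant, and B2 then holds.*

It is convenient to adjoin an isolated point $o$ to $\Theta$ and put $h(x;o)=f(x)-\alpha$. Then $H_i$ is a mean-zero random continuous function on $\Theta_o=\Theta\cup\{o\}$. Its supremum norm satisfies $\|H_i\|\le\kappa W_i$, where $\kappa=1+|\alpha|$. Define the continuous kernel
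$$\Gamma(s,t)=\frac{E[H_1(s)H_1(t)+H_1(s)H_2(t)+H_2(s)H_1(t)]}{E\tau_1}.$$

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation, and write $g(\nu)=\int g\,d\nu$ and $\Gamma[\nu]=\iint\Gamma\,d\nu\,d\nu$. With $U_m=H_1+\dots+H_m$,
$$\operatorname{Var}U_m(\nu)=m\,E\tau_1\,\Gamma[\nu]-2EH_1(\nu)H_2(\nu),\tag{1}$$
and hence $\Gamma[\nu]\ge0$.

A signed measure $\mu$ on $\Theta$ represents a combination of controls. Put $\mu^+=\delta_o+\mu$ and
$$\alpha_n(\mu)=\frac1n\sum_{k=0}^{n-1}[f(X_k)+h(X_k;\mu)],\qquad \sigma^2(\mu)=\Gamma[\mu^+].$$
The variance function of Kim and Henderson is $\sigma^2(\theta)=\sigma^2(\delta_\theta)$. Let $\mathcal K_R=\{\mu:\|\mu\|\le R\}$, and define
$$\sigma_R^2=\inf_{\mu\in\mathcal K_R}\sigma^2(\mu),\qquad \sigma_\infty^2=\inf_\mu\sigma^2(\mu).$$
We will use the parallelogram identity
$$\Gamma[\mu-\nu]=2\sigma^2(\mu)+2\sigma^2(\nu)-4\sigma^2\big((\mu+\nu)/2\big).\tag{2}$$

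Fix a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta$. For $w\in\mathbb R^d$ write $\mu_w=\sum_{j\le d}w_j\delta_{\theta_j}$.

**Proposition 1.** *Suppose that B1–B2 hold and $R<\infty$.*

*(i) The infimum $\sigma_R^2$ is attained. It equals the infimum of $\sigma^2(\mu_w)$ over all $d$ and all $w\in\mathbb R^d$ with $\sum|w_j|\le R$.*

*(ii) If $R>1$ and $\sigma_\infty^2<\min_\theta\sigma^2(\theta)$, then $\sigma_R^2<\min_\theta\sigma^2(\theta)$.*

*Proof.* The set $\mathcal K_R$ is compact and metrizable in the weak\* topology. The function $\sigma^2(\cdot)$ is continuous on it, because $\Gamma$ is a uniform limit of finite sums of products of continuous functions. Moving the mass of $\mu$ to the nearest of $\theta_1,\dots,\theta_d$ gives measures that converge to $\mu$ and have no larger norm. This proves (i).

For (ii), let $\theta$ be a minimizer and choose $\mu$ with $\sigma^2(\mu)<\sigma^2(\theta)$. For small $t>0$ the measure $(1-t)\delta_\theta+t\mu$ lies in $\mathcal K_R$. By convexity its variance is below $\sigma^2(\theta)$. □

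## 3 BATCH MEANS AND UNIFORM CONVERGENCE

From now on $K$ denotes a finite constant that may depend on the process and may change from line to line. Let
$$|g|_\delta=\sup\{|g(\theta)-g(\theta')|:\theta,\theta'\in\Theta,\ |\theta-\theta'|\le\delta\}.$$

**Lemma 2.** *Under B1–B2, for $m\ge1$ and $0<\delta\le1$,*
$$E\max_{r\le m}\|U_r\|^2\le Km,\qquad E\max_{r\le m}|U_r|_\delta^2\le Km\delta.$$

*Proof.* By separating odd and even cycles we may assume independence. By Doob's inequality it suffices to treat $r=m$.

We apply Theorem 2.14.1 of van der Vaart and Wellner (1996). For a measurable class with envelope $F$, it bounds the $L^2$ norm of the supremum of the empirical process by a constant times
$$\|F\|_2\,\sup_Q\int_0^1\sqrt{1+\log N(\eta\|F\|_{Q,2})}\,d\eta,$$
where $N$ is the $L^2(Q)$ covering number and $Q$ ranges over finitely supported probability measures.

The class $\{H_1(t)\}$ has envelope $\kappa W_1+C_1$ and covering numbers at most $(K/\eta)^p$. The class of increments defining $|H_1|_\delta$ has envelope $\delta C_1$ and covering numbers at most $(K/(\eta\delta))^{2p}$. The resulting bounds are $Km$ and $Km\delta^2\log(e/\delta)\le Km\delta$. □

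Let $G_n(t)=n^{-1/2}\sum_{k<n}h(X_k;t)$, so that $\sqrt n(\alpha_n(\mu)-\alpha)=G_n(\mu^+)$. Let $m_n=\lfloor n/E\tau_1\rfloor$ and $l(n)=\max\{i:T(i)\le n\}$. Since $\operatorname{Var}T(m)\le Km$, Chebyshev's inequality gives
$$l(n)-m_n=O_P(\sqrt n).\tag{3}$$

**Proposition 3.** *Under B1–B2:*

*(i) $\|G_n-n^{-1/2}U_{m_n}\|=O_P(n^{-1/4})$.*

*(ii) $G_n\Rightarrow G$ in $C(\Theta_o)$, where $G$ is centered Gaussian with covariance $\Gamma$.*

*(iii) $\|G_n\|=O(\log n)$ a.s.*

*Proof.* We have $\|\sqrt nG_n-U_{l(n)}\|\le\kappa W_{l(n)+1}$. Fix $M$ and consider the indices $i$ with $|i-m_n|\le M\sqrt n+1$. Over these indices, the maxima of $\|U_i-U_{m_n}\|^2$ and of $W_i^2$ both have mean $O(\sqrt n)$, by Lemma 2, B2 and stationarity. Together with (3), this proves (i).

The finite-dimensional distributions of $n^{-1/2}U_{m_n}$ converge by the CLT for stationary, square-integrable, 1-dependent sequences. Lemma 2 gives tightness, so (ii) follows.

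For (iii), Lemma 2 gives $P(\max_{r\le2^j}\|U_r\|>j2^{j/2})\le K/j^2$. Apply the Borel–Cantelli lemma, using $l(n)\le n$ and $\max_{i\le n+1}W_i=o(\sqrt n)$ a.s. □

Now choose deterministic batch lengths $b=b_n$ with $b\to\infty$ and $b/n\to0$. Let $a=\lfloor n/b\rfloor$, and define
$$Y_j(t)=\sum_{k=(j-1)b}^{jb-1}h(X_k;t),\qquad \Gamma_n=\frac1{ab}\sum_{j=1}^a(Y_j-\bar Y)\otimes(Y_j-\bar Y).$$
Here $\bar Y$ is the average of $Y_1,\dots,Y_a$, and $(g\otimes g')(s,t)=g(s)g'(t)$. The unknown $\alpha$ cancels in $Y_j-\bar Y$. Thus $\sigma_n^2(\mu)=\Gamma_n[\mu^+]$ is the batch means estimator of $\sigma^2(\mu)$.

Put $\theta_0=o$, $\omega_0=1$, and $\omega_j=1/j$ for $j\ge1$. We measure kernels in the Hilbert norm
$$\|A\|_*^2=\sum_{j,l\ge0}\omega_j^2\omega_l^2A(\theta_j,\theta_l)^2,$$
which satisfies $\|g\otimes g'\|_*\le3\|g\|\|g'\|$. Finally, set
$$\rho(x)=E[W_1^2;W_1>x],\qquad \epsilon_n^2=b/n+b^{-1/2}+\rho(b^{1/4}).$$
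Under B2, $\epsilon_n\to0$.

**Proposition 4.** *Under B1–B2, $\|\Gamma_n-\Gamma\|_*=O_P(\epsilon_n)$, and $\sup_{s,t}|\Gamma_n(s,t)-\Gamma(s,t)|\to0$ in probability.*

*Proof.* Since $ab/n\to1$, we may assume that $n=ab$. Then
$$\Gamma_n=n^{-1}\sum_jY_j\otimes Y_j-a^{-1}G_n\otimes G_n.$$
The last term is uniformly $O_P(b/n)$ and can be ignored.

*Step 1: replacing batches by whole cycles.* We assign cycles to batches with a lag, so that a cycle is independent of its own assignment. Let $r_j=\min\{r\ge0:T(r)\ge jb\}$, and put
$$I_j=\{i\ge2:(j-1)b\le T(i-2)<jb\}=\{r_{j-1}+2,\dots,r_j+1\},\qquad V_j=\sum_{i\in I_j}H_i.$$
The sets $I_1,\dots,I_a$ may be empty, and each has at most $b$ elements. They partition $\{2,\dots,N\}$, where $N=l(n-1)+2\le n+1$.

Since $\{r_{j-1}=r\}\in\mathcal F_r$, the sequence $(H_{r_{j-1}+1+i}:i\ge1)$ has the same law as $(H_i:i\ge1)$. Lemma 2 therefore gives
$$E\|V_j\|^2\le Kb,\qquad E|V_j|_\delta^2\le Kb\delta.\tag{4}$$

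Let $D=\{r_j,r_j+1,r_j+2:0\le j\le a\}\setminus\{0\}$. This is a subset of $\{1,\dots,n+2\}$ with at most $5a$ elements. Hence
$$\frac1n\sum_{i\in D}W_i^2\le5b^{-1/2}+\frac1n\sum_{i\le n+2}W_i^2\,1\{W_i>b^{1/4}\}=O_P(\epsilon_n^2).\tag{5}$$

The cycles $r_{j-1}+2,\dots,r_j-1$ contribute in full to both $Y_j$ and $V_j$. So $Y_j-V_j$ has at most five terms. These are the portions of cycles $r_{j-1}$, $r_{j-1}+1$ and $r_j$ that lie in batch $j$, and the terms $-H_i$ with $i\in I_j\cap\{r_j,r_j+1\}$. The norms of the portions of cycle $i$ sum to at most $\kappa W_i$, and $i$ belongs to at most one $I_j$. Therefore
$$\frac1n\sum_j\|Y_j-V_j\|^2\le\frac{10\kappa^2}n\sum_{i\in D}W_i^2=O_P(\epsilon_n^2).\tag{6}$$
By (4), (6) and the Cauchy–Schwarz inequality,
$$\Big\|\frac1n\sum_j(Y_j\otimes Y_j-V_j\otimes V_j)\Big\|_*=O_P(\epsilon_n).$$

*Step 2: expanding the squares.* For $i\in I_j$, let $L_i$ be the sum of the $H_l$ with $l\in I_j$ and $l\le i-2$. Put $L_i=0$ for $i>N$, and let
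$$\Xi_i=H_i\otimes H_i+H_{i-1}\otimes H_i+H_i\otimes H_{i-1}.$$
Then
$$\sum_jV_j\otimes V_j=\sum_{i=2}^N\Xi_i+\sum_{i=2}^{n+1}(L_i\otimes H_i+H_i\otimes L_i)-B_n,\tag{7}$$
where $B_n$ is the sum of $H_{i-1}\otimes H_i+H_i\otimes H_{i-1}$ over the first elements $i$ of the nonempty $I_j$. For such $i$, both $i-1$ and $i$ lie in $D$. So $\|B_n\|_*=O_P(n\epsilon_n^2)$ by (5).

The variable $L_i$ is $\mathcal F_{i-2}$-measurable. It is either zero or a sum of at most $b$ consecutive terms ending at $H_{i-2}$, so $E\|L_i\|^2\le Kb$ by Lemma 2. Since $H_i$ is centered and independent of $\mathcal F_{i-2}$, the terms $L_i\otimes H_i$ of a given parity are orthogonal, with second moments at most $Kb$. The second sum on the right of (7) is therefore $O_P(\sqrt{nb})$.

The sequence $(\Xi_i)$ is stationary and 2-dependent, with mean $E\tau_1\,\Gamma$. Split $\Xi_i$ according to whether $\max(W_{i-1},W_i)\le b^{1/4}$. The truncated part has norm at most $K\sqrt b$. Doob's inequality, applied to three i.i.d. subsequences, shows that its centered partial sums up to $n+1$ have maximum norm $O_P(\sqrt{nb})$. The remaining part has expected norm at most $K\rho(b^{1/4})$. Using (3) for $N$, we get
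$$\Big\|\frac1n\sum_{i=2}^N\Xi_i-\Gamma\Big\|_*=O_P\big(\sqrt{b/n}+\rho(b^{1/4})\big).$$
This proves the first assertion.

*Step 3: uniformity.* By (4) and (6), $n^{-1}\sum_j\|Y_j\|^2=O_P(1)$. Likewise $n^{-1}\sum_j|Y_j|_\delta^2$ is bounded by a variable of mean at most $K\delta$, plus $o_P(1)$.

Take a finite $\delta$-net of $\Theta$ from the sequence $(\theta_j)$, and add $o$ to it. The first assertion gives convergence at every pair of net points. Moving $(s,t)$ to a nearest pair of net points changes $n^{-1}\sum_jY_j(s)Y_j(t)$ by at most
$$2\Big(\frac1n\sum_j\|Y_j\|^2\Big)^{1/2}\Big(\frac1n\sum_j|Y_j|_\delta^2\Big)^{1/2}.$$
Let $n\to\infty$ and then $\delta\to0$, and use the uniform continuity of $\Gamma$. □

In particular, $\sup_\theta|\sigma_n^2(\delta_\theta)-\sigma^2(\theta)|\to0$ in probability, so batch means estimates the original variance function uniformly.

## 4 REGRESSION AND ESTIMATION

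Let $d=d_n\to\infty$ be any deterministic sequence. Both estimators below use one path to choose the weights and to estimate $\alpha$.

The first estimator uses $\hat\mu_n=\mu_{\hat w}$, where $\hat w$ is a measurably chosen solution of the convex problem
$$\min\Big\{\sigma_n^2(\mu_w):w\in\mathbb R^{d},\ \sum_j|w_j|\le R\Big\}.$$

**Theorem 5.** *Suppose that B1–B2 hold and $R<\infty$. Then $\alpha_n(\hat\mu_n)\to\alpha$ a.s., $\sigma_n^2(\hat\mu_n)\to\sigma_R^2$ in probability, and*
$$\sqrt n(\alpha_n(\hat\mu_n)-\alpha)\Rightarrow\sigma_RN(0,1).$$

*Proof.* We have $|\alpha_n(\hat\mu_n)-\alpha|\le(1+R)\|G_n\|/\sqrt n$, so the strong law follows from Proposition 3(iii).

By Proposition 4, $\sigma_n^2(\cdot)\to\sigma^2(\cdot)$ uniformly on $\mathcal K_R$, in probability. Proposition 1(i) then shows that both $\sigma_n^2(\hat\mu_n)$ and $\sigma^2(\hat\mu_n)$ converge to $\sigma_R^2$ in probability.

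Let $\mathcal K^*$ be the set of minimizers of $\sigma^2(\cdot)$ in $\mathcal K_R$, and fix $\mu_0\in\mathcal K^*$. For each $\mu\in\mathcal K^*$, (2) gives $\Gamma[\mu-\mu_0]=0$, so $G(\mu)=G(\mu_0)$ a.s. The set $\mathcal K^*$ is separable and $G$ has continuous paths. Hence, almost surely, this equality holds for all $\mu\in\mathcal K^*$ simultaneously.

The pairs $(\hat\mu_n,G_n)$ are tight in $\mathcal K_R\times C(\Theta_o)$, and the map $(\mu,g)\mapsto g(\mu^+)$ is continuous on that space. Any subsequential limit $(\hat\mu,G)$ has $\hat\mu\in\mathcal K^*$ a.s. Along that subsequence, $G_n(\hat\mu_n^+)\Rightarrow G(\hat\mu^+)=G(\mu_0^+)$, which is centered normal with variance $\sigma_R^2$. □

To reach $\sigma_\infty^2$ the weights must be allowed to grow, and compactness is lost. The second estimator uses $\tilde\mu_n=\mu_{\tilde w}$, where $\tilde w$ solves
$$\min_{w\in\mathbb R^d}\ \sigma_n^2(\mu_w)+\lambda_n\sum_{j=1}^dj^2w_j^2\tag{8}$$
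for a deterministic $\lambda_n>0$. This requires solving one linear system. Our main result is the following.

**Theorem 6.** *Suppose that B1–B2 hold, $b_n=O(n^r)$ for some $r<1$, and*
$$\lambda_n\to0,\qquad \epsilon_n^2/\lambda_n^3\to0.\tag{9}$$
*Then $\alpha_n(\tilde\mu_n)\to\alpha$ a.s., $\sigma_n^2(\tilde\mu_n)\to\sigma_\infty^2$ in probability, and*
$$\sqrt n(\alpha_n(\tilde\mu_n)-\alpha)\Rightarrow\sigma_\infty N(0,1).$$
*Condition (9) holds in each of the following cases.*

*(i) B3($\psi$) holds with $\psi$ unbounded, and $\lambda_n=\big(b/n+b^{-1/2}+1/\psi(b^{1/4})\big)^{1/4}$.*

*(ii) $EW_1^{2+\delta}<\infty$ for some, possibly unknown, $\delta>0$, and $b_n=\lfloor\sqrt n\rfloor$, $\lambda_n=1/\log n$.*

*Proof.* Cases (i) and (ii) follow from $\rho(x)\le E[W_1^2\psi(W_1)]/\psi(x)$, taking $\psi(x)=x^\delta$ in (ii).

*Step 1: comparison with deterministic weights.* Write $\lambda=\lambda_n$, and use the coordinates $\beta_j=jw_j$. By the Cauchy–Schwarz inequality, $\|\mu_w\|\le2|\beta|$. For $1\le j,l\le d$, let
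$$M_{jl}=\Gamma(\theta_j,\theta_l)/(jl),\qquad v_j=\Gamma(o,\theta_j)/j,$$
and define $\hat M$ and $\hat v$ in the same way from $\Gamma_n$. Both matrices are positive semidefinite. By Proposition 4, the Euclidean norm of $\hat v-v$ and the operator norm of $\hat M-M$ are $O_P(\epsilon_n)$, whatever the value of $d$.

The solution of (8) is $\tilde\beta=-(\hat M+\lambda I)^{-1}\hat v$. Let $\beta^\circ=-(M+\lambda I)^{-1}v$. The corresponding deterministic measure $\nu_n$ solves (8) with $\sigma^2$ in place of $\sigma_n^2$.

Comparison with $w=0$ gives $\lambda|\beta^\circ|^2\le\Gamma(o,o)$. Comparison with an arbitrary fixed finite vector $w$, together with $\lambda\to0$, $d\to\infty$ and Proposition 1(i), gives
$$\sigma^2(\nu_n)\to\sigma_\infty^2.\tag{10}$$
Furthermore,
$$(\hat M+\lambda I)(\tilde\beta-\beta^\circ)=-(\hat v-v)-(\hat M-M)\beta^\circ,$$
and so
$$\|\tilde\mu_n-\nu_n\|\le2|\tilde\beta-\beta^\circ|=O_P(\epsilon_n\lambda^{-3/2})=o_P(1).\tag{11}$$

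*Step 2: the CLT.* By (11) and Proposition 3(ii), $G_n(\tilde\mu_n-\nu_n)=o_P(1)$. By Proposition 3(i), replacing $G_n(\nu_n^+)$ with $n^{-1/2}U_{m_n}(\nu_n^+)$ introduces an error $O_P(\lambda^{-1/2}n^{-1/4})$. This error is $o_P(1)$, because $n^{-1/2}\le\epsilon_n^2=o(\lambda)$. Thus
$$\sqrt n(\alpha_n(\tilde\mu_n)-\alpha)=n^{-1/2}U_{m_n}(\nu_n^+)+o_P(1).\tag{12}$$

Fix any $\mu$. By (1),
$$E\big[n^{-1/2}U_{m_n}(\nu_n-\mu)\big]^2\le\Gamma[\nu_n-\mu]+K\|\nu_n-\mu\|^2/n.$$
The last term is $O(1/(n\lambda))\to0$. By (2) and (10),
$$\limsup_n\Gamma[\nu_n-\mu]\le2(\sigma^2(\mu)-\sigma_\infty^2).$$
Also $n^{-1/2}U_{m_n}(\mu^+)\Rightarrow\sigma(\mu)N(0,1)$. Since $\sigma^2(\mu)$ can be taken arbitrarily close to $\sigma_\infty^2$, comparing characteristic functions in (12) gives the CLT.

*Step 3: the variance estimator.* We have
$$|\sigma_n^2(\tilde\mu_n)-\sigma^2(\tilde\mu_n)|\le(1+|\tilde\beta|^2)\|\Gamma_n-\Gamma\|_*=O_P(\epsilon_n/\lambda)=o_P(1).$$
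In addition, $|\sigma(\tilde\mu_n)-\sigma(\nu_n)|\le K\|\tilde\mu_n-\nu_n\|$. Now apply (10) and (11).

*Step 4: the strong law.* Each batch meets at most $b$ cycles. Comparing with $w=0$ in (8) and using the Cauchy–Schwarz inequality,
$$\lambda|\tilde\beta|^2\le\frac1{ab}\sum_jY_j(o)^2\le\frac{\kappa^2}a\sum_{i\le n}W_i^2=O(b)\quad\text{a.s.}$$
Proposition 3(iii) then gives
$$|\alpha_n(\tilde\mu_n)-\alpha|=O\big((b/(n\lambda))^{1/2}\log n\big)\quad\text{a.s.}$$
By (9), $b/(n\lambda)\le(b/n)^{2/3}$ for large $n$. Since $b=O(n^r)$, the bound tends to 0. □

When the limiting variance is positive, Theorems 5 and 6 justify the usual normal confidence intervals.

## 5 LOWER BOUNDS

We now show that neither the variance nor the moment condition in Theorem 6 can be improved in general. An *estimator* is a sequence $\check\alpha_n$ of measurable functions of the outputs $(f(X_k),h(X_k;\cdot))$, $k<n$, with $h(X_k;\cdot)$ restricted to $\Theta$, and of the regeneration times up to $n$.

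For the first result, identify each state with its output. Thus $S$ consists of all pairs of a real number and a Lipschitz function on $\Theta$, and $c$ is the Lipschitz constant of that function. Suppose that the cycles are i.i.d. with law $Q$.

A *local alternative with score* $s\in L^2(Q)$ is a sequence of cycle laws $Q_n$ that satisfy B1, have $\sup_nE_{Q_n}(W_1^2+C_1^2)<\infty$, and obey
$$\int\Big[\sqrt n\big(dQ_n^{1/2}-dQ^{1/2}\big)-\tfrac12s\,dQ^{1/2}\Big]^2\to0.\tag{13}$$
An estimator is *regular* at $Q$ if $\sqrt n(\check\alpha_n-\alpha(Q_n))$ has the same limit law under every local alternative.

The proof below follows the standard semiparametric argument. Its one additional step makes the alternatives satisfy all of the constraints exactly.

**Theorem 7.** *Suppose that the cycles are i.i.d. and B1–B2 hold. The limit law of any regular estimator is the convolution of $N(0,\sigma_\infty^2)$ with a probability distribution. Under the conditions of Theorem 6, $\alpha_n(\tilde\mu_n)$ is regular.*

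*Proof.* Let $Z_i^*$ be the residual of $H_i(o)$ after projection in $L^2(Q)$ onto the closed span of $\{H_i(\theta):\theta\in\Theta\}$. Then $\sigma_\infty^2=E(Z_1^*)^2/E\tau_1$.

Consider a local alternative, and a function $V$ of a cycle with $|V|\le KW_1$. Then $\sqrt n(E_{Q_n}V-E_QV)\to E_QVs$. Indeed, $V(dQ_n^{1/2}+dQ^{1/2})$ is bounded in $L^2$ and converges weakly to $2V\,dQ^{1/2}$, so we may pair it with the strongly convergent sequence in (13). Taking $V=H_1(\theta)$ shows that $s$ is orthogonal to all the controls. Taking $V=H_1(o)$ and $V=\tau_1$ then gives
$$\sqrt n(\alpha(Q_n)-\alpha)\to E_Q(Z_1^*s)/E\tau_1.\tag{14}$$

Let $m_n'=\lceil n/E\tau_1+n^{3/4}\rceil$. By the usual consequence of (13), the log likelihood ratio of the first $m_n'$ cycles is
$$n^{-1/2}\sum_{i\le m_n'}s(\text{cycle }i)-\frac{Es^2}{2E\tau_1}+o_P(1)\tag{15}$$
(van der Vaart and Wellner 1996, Section 3.10). These cycles determine the estimator with probability tending to 1, under $Q$ and, by contiguity, under $Q_n$.

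We next construct a local alternative with score $s=uZ_1^*$ for each $u\in\mathbb R$. Let $s_n$ be $s1\{|s|\le n^{1/4}\}$ minus its mean, and put $\eta_n=\|s_n-s\|_2+1/n\to0$. The function
$$g_n(\theta)=E_Q[s_nH_1(\theta)]=E_Q[(s_n-s)H_1(\theta)]$$
has supremum norm and Lipschitz constant at most $K\eta_n$. Let $z_n$ be the cycle of length 1 with cost 0 and control function $-(1-\eta_n/n)\sqrt n\,g_n/\eta_n$. For large $n$, define
$$Q_n=(1-\eta_n/n)(1+s_n/\sqrt n)\,Q+(\eta_n/n)\,\delta_{z_n}.$$
Every control has mean exactly 0 under $Q_n$. The atom contributes $O(\eta_n)$ to $E_{Q_n}(W_1^2+C_1^2)$. The laws $(1+s_n/\sqrt n)Q$ satisfy (13), and their squared Hellinger distance from $Q_n$ is at most $2\eta_n/n$. So $(Q_n)$ is a local alternative with score $s$.

If $\sigma_\infty^2=0$, the first assertion is trivial. Otherwise, (14) and (15) show that these alternatives form a locally asymptotically normal family in $u$, with information $\mathcal I=\sigma_\infty^2$, in which the estimand has derivative $\dot\alpha=\sigma_\infty^2$. The convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) says that every regular limit law has the factor $N(0,\dot\alpha^2/\mathcal I)=N(0,\sigma_\infty^2)$.

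Finally, $E(H_1(\nu_n^+)-Z_1^*)^2=E\tau_1(\sigma^2(\nu_n)-\sigma_\infty^2)\to0$. So (12) becomes
$$\sqrt n(\alpha_n(\tilde\mu_n)-\alpha)=n^{-1/2}\sum_{i\le m_n'}Z_i^*+o_P(1).$$
By Le Cam's third lemma, a local alternative shifts the normal limit by exactly the right side of (14). This proves regularity. □

We turn to the moment condition. Let $\Theta$ be any infinite compact subset of $\mathbb R^p$. Choose distinct points $t_k\in\Theta$, each isolated from the others. Choose $C^1$ functions $e_k$ on $\mathbb R^p$ with $|e_k|\le1$, $|\nabla e_k|\le1$, $e_k(t_k)>0$, and $e_k(t_l)=0$ for $l\ne k$. Define
$$S=\mathbb R\times\ell^1,\qquad f(y,x)=y,\qquad h((y,x);\theta)=\sum_kx_ke_k(\theta).\tag{16}$$

We consider i.i.d. sequences on $S$, so that $\tau_i=1$. Call a law on $S$ *admissible* if $E(|y|+\|x\|_1)^2<\infty$ and $Ex_k=0$ for all $k$. An admissible law satisfies B1–B2, and also A1–A3 of Kim and Henderson (2007).

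**Theorem 8.** *In the model (16), suppose that $\sqrt n(\check\alpha_n-\alpha)\to0$ in probability under every admissible law for which $\sigma_\infty^2=0$ and $|y|+\|x\|_1$ has moments of all orders. Then there are an admissible law and integers $n_j\to\infty$ such that, under that law,*
$$\sqrt{n_j}\,|\check\alpha_{n_j}-\alpha|\to\infty\quad\text{in probability.}$$

The construction uses rare events to move a mean, a device that goes back to Bahadur and Savage (1956). At each time $n_j$, one control appears to be perfect but points to the wrong answer.

*Proof.* Let $(q_k)$ be a dense sequence in $(0,1)$. Suppose we are given $z\in[0,1]$, summable probabilities $p_k$, and variances $v_k>0$. Take independent variables $y\sim N(z,1)$, $y_k\sim N(z,v_k)$ and $\xi_k\sim\text{Bernoulli}(p_k)$, and set
$$x_k=4^{-k}\big[y-q_k-\xi_k(y_k-q_k)/p_k\big].\tag{17}$$
The last term is omitted if $p_k=0$. Only finitely many $\xi_k$ are nonzero a.s., so this defines a law on $S$, with $\alpha=z$. If $p_k>0$, then $Ex_k=0$ and
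$$(Ex_k^2)^{1/2}\le4^{-k}\Big[\sqrt2+\big((v_k+(z-q_k)^2)/p_k\big)^{1/2}\Big].\tag{18}$$

*Step 1: the recursion.* We construct increasing integers $k_j$ and $n_j$, and nested closed intervals $J_j$. Start with $k_1=1$ and $J_0=[0,1]$. Suppose that $k_1,\dots,k_j$ and $n_1,\dots,n_{j-1}$ have been chosen, with $q_{k_j}$ in the interior of $J_{j-1}$. Let $Q_{j,z}$ be the law (17) with
$$(p_k,v_k)=\begin{cases}(2^{-i}/n_i,\ 2^{-i}/n_i)&\text{if }k=k_i,\ i<j,\\ (0,1)&\text{if }k=k_j,\\ (2^{-k},1)&\text{otherwise.}\end{cases}$$

Write $q=q_{k_j}$. The law $Q_{j,q}$ has $Ex_k=0$ for every $k$, and by Minkowski's inequality $|y|+\|x\|_1$ has all moments. Under this law $y-4^{k_j}x_{k_j}=q$ is constant, and $x_{k_j}$ is a multiple of $h(\cdot;t_{k_j})$. So $\sigma_\infty^2=0$. By hypothesis, the events $A_{j,n}=\{\sqrt n|\check\alpha_n-q|>1\}$ satisfy $Q_{j,q}^{\otimes n}(A_{j,n})\to0$.

An observation is a function of $y$ and $(\xi_k,\xi_ky_k)_{k\ge1}$, and this function does not depend on $z$. For $|t|\le1$, the likelihood ratio of these variables at $z=q+t$ against $z=q$ has second moment
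$$e^{t^2}\prod_k\big[1+p_k(e^{t^2/v_k}-1)\big]\le e^{K_jt^2}.$$
Here $K_j<\infty$, because $\inf_kv_k>0$ and $\sum_kp_k<\infty$. By the Cauchy–Schwarz inequality, for large $n$ and $|t|\le2j/\sqrt n$,
$$Q_{j,q+t}^{\otimes n}(A_{j,n})\le e^{2K_jj^2}\,Q_{j,q}^{\otimes n}(A_{j,n})^{1/2}.$$

We can therefore choose $n_j$, larger than its predecessors, so that
$$J_j=\big[q+j/\sqrt{n_j},\ q+2j/\sqrt{n_j}\big]\subset J_{j-1},\qquad \sup_{z\in J_j}Q_{j,z}^{\otimes n_j}(A_{j,n_j})\le2^{-j}.\tag{19}$$
Then choose $k_{j+1}>k_j$ such that $q_{k_{j+1}}$ is in the interior of $J_j$ and $2^{-k_{j+1}}\le2^{-j}/n_j$.

*Step 2: the limiting law is admissible.* Take $z\in\bigcap_jJ_j$. Let $Q$ be the law (17) with $p_{k_i}=v_{k_i}=2^{-i}/n_i$ for every $i$, and $(p_k,v_k)=(2^{-k},1)$ for all other $k$. Every $p_k$ is positive, so every $x_k$ has mean 0.

The ratio $(v_k+(z-q_k)^2)/p_k$ is at most $1+4j^22^j$ when $k=k_j$, and at most $2^{k+1}$ otherwise. Since $k_j\ge j$, the bounds (18) are summable. Minkowski's inequality gives $E\|x\|_1^2<\infty$, so $Q$ is admissible.

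*Step 3: the estimator fails under $Q$.* Couple $Q$ and $Q_{j,z}$ by using the same $y$, and the same $(\xi_k,y_k)$ for $k\notin\{k_i:i\ge j\}$. The two observations agree unless $\xi_{k_i}=1$, in one of the two constructions, for some $i\ge j$. The probability of this is at most
$$\sum_{i\ge j}2^{-i}/n_i+\sum_{i>j}2^{-k_i}\le4\cdot2^{-j}/n_j.$$
With (19), this gives $Q^{\otimes n_j}(A_{j,n_j})\le5\cdot2^{-j}$. But $\alpha=z\ge q_{k_j}+j/\sqrt{n_j}$. Outside $A_{j,n_j}$ we therefore have $\sqrt{n_j}|\check\alpha_{n_j}-\alpha|\ge j-1$. □

**Corollary 9.** *Let $\Theta\subset\mathbb R^p$ be infinite and compact, and let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

*(i) Some estimator satisfies $\sqrt n(\check\alpha_n-\alpha)\Rightarrow\sigma_\infty N(0,1)$ for every process, cost and family of controls obeying B1, B2 and B3($\psi$).*

*(ii) The function $\psi$ is unbounded.*

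*Proof.* If $\psi$ is unbounded, apply Theorem 6(i) with $b_n=\lfloor\sqrt n\rfloor$. If $\psi$ is bounded, then every admissible law satisfies B3($\psi$), and an estimator as in (i) would contradict Theorem 8. □

## 6 AN EXAMPLE

We revisit the autoregressive example of Kim and Henderson (2007). Let $X_{k+1}=\phi X_k+\varepsilon_{k+1}$, where $|\phi|<1$ and the innovations are i.i.d. standard normal. Denote the transition operator by $P$ and the stationary law by $\pi$. Their first family of controls, of the type introduced by Henderson and Glynn (2002), is
$$h(\cdot;\theta)=Pu(\cdot;\theta)-u(\cdot;\theta),\qquad u(x;\theta)=x\,e^{\theta(1)(x-\theta(2))^2+\theta(3)}.$$

Let $\Theta$ be any compact box with nonempty interior on which $\theta(1)<0$. Split the chain using a one-step minorization on a compact interval, and start it from the minorizing distribution. The cycles are then i.i.d., and geometric ergodicity implies that $\tau_1$ has all moments (Meyn and Tweedie 1993). Both $u$ and $\nabla_\theta u$ are bounded. So, for bounded $f$, B1–B2 hold and $W_1$ has all moments.

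**Proposition 10.** *In this example $\sigma_\infty^2=0$ for every bounded measurable $f$. Hence the estimator of Theorem 6(ii) has error $o_P(n^{-1/2})$. If $f(x)=1\{x>x_0\}$, then $\sigma_R^2>0$ for every finite $R$, and in particular $\min_\theta\sigma^2(\theta)>0$.*

*Proof.* On the mean-zero functions in $L^2(\pi)$, the operator $P$ has norm $|\phi|$. So Poisson's equation $(I-P)u_f=f-\alpha$ has a solution $u_f\in L^2(\pi)$.

Put $g=u_f-u(\cdot;\mu)$, so that $f+h(\cdot;\mu)-\alpha=(I-P)g$. The martingale CLT gives the limiting variance $\pi g^2-\pi(Pg)^2$ for the stationary chain. For a positive Harris chain the CLT does not depend on the initial law, so this variance equals $\sigma^2(\mu)$. Therefore
$$(1-\phi^2)\operatorname{Var}_\pi g\le\sigma^2(\mu)\le\operatorname{Var}_\pi g.\tag{20}$$

Suppose that $v\in L^2(\pi)$ is orthogonal to every $u(\cdot;\theta)$. Fix $\theta(1)$ and vary $\theta(2)$. The entire function
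$$\zeta\mapsto\int v(x)\,x\,e^{\theta(1)x^2+\zeta x}\,\pi(dx)$$
then vanishes on a real interval, and hence everywhere. Uniqueness of Fourier transforms gives $v=0$. So the functions $u(\cdot;\theta)$ span a dense subspace of $L^2(\pi)$, and (20) gives $\sigma_\infty^2=0$.

If $\sigma_R^2=0$, then Proposition 1(i) and (20) give a measure $\mu$ with $f=\alpha-h(\cdot;\mu)$ almost everywhere. The right side is continuous, so this is impossible for $f(x)=1\{x>x_0\}$. □

For a tail probability, then, every choice of a single parameter leaves an error of exact order $n^{-1/2}$, while the regression (8) on the same family gives an error of smaller order.

## 7 CONCLUSIONS

For compact Lipschitz families of controls, the variance of the best single control is not the limit of what one run can achieve. With two cycle moments, batch means attains $\sigma_R^2$ for any fixed $R$. With any specified unbounded strengthening of that condition it attains $\sigma_\infty^2$, and for infinite parameter sets some strengthening is necessary.

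Two questions remain. We proved the information bound only for independent cycles, whereas the estimators cover 1-dependent cycles. We have also not accounted for computing time. Each step evaluates $d_n$ controls, and although $d_n$ may grow arbitrarily slowly, its best value for a fixed budget depends on how quickly additional controls reduce the variance.
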